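\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\W}{\mathbb W}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\cS}{\mathcal S}
\newcommand{\pp}{\mathbf P^0}
\newcommand{\ee}{\mathbf E^0}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\sort}{sort}
\DeclareMathOperator{\essinf}{ess\,inf}
\title{Stationary FIFO queues with impatient customers\\ and independent service times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider the FIFO queue with $s$ servers and customers who are impatient until the beginning of service. The interarrival and patience times form an arbitrary integrable stationary ergodic sequence, called the environment. The service times are i.i.d., positive, integrable and independent of it. With no other assumption, we prove that the loss probability is well defined: it is the same for all deterministic initial workloads and all stationary solutions. If the service time $\sigma$ has a positive density on an interval longer than its essential infimum, then a stationary workload exists, is unique in law, and is the limit in total variation from every initial workload. In two cases, we show that uniqueness holds in all environments if and only if there is no $\tau>0$ such that $\lceil\sigma/\tau\rceil$ is a.s.\ even. These are the single server queue with a lower semicontinuous service density, and the loss system with any number of servers and any service law.
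\end{abstract}
\emph{keywords}: Queues with impatience; Loss systems; Loss probability; Stationary solutions; Markov chains in random environment.\\[2mm]
\emph{subject class}: Primary: 60K25, Secondary: 60G10; 60K37.

\section{Introduction}

We are concerned with the steady state of a FIFO queue with $s$ servers, in which a customer gives up if his service has not begun by a given deadline. The main performance measure of such a system, be it a call centre or a real-time link, is its loss probability. Null patience times give Erlang's loss system.

The workload recursion (eq.~(\ref{eq:rec})) is neither monotonic nor continuous, so that Loynes' theorem \cite{Loy} does not apply, and it is not even clear that the loss probability is well defined. For one server and stationary ergodic input, Moyal \cite{Moy08} constructs a unique stationary workload, and thereby the loss probability, provided that the variable $Y$ of eq.~(\ref{eq:Y}) vanishes with positive probability. Renovation conditions of the same kind are given in \cite{Moy17} for several servers, and go back to Borovkov \cite{Bor} for loss systems. When all the input variables are independent, it is enough that a service time can be shorter than an interarrival time \cite{BBH,Moy17}; see also \cite{KR}, and \cite{Bra} for loss systems with exponential services. Without such conditions, solutions have been obtained on an enlarged probability space, for loss systems \cite{Lis,Fli,Nev,AK} and for lattice-valued input \cite{Moy09,Moy17}. These constructions do not tell whether two solutions have the same loss probability.

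We study the G/GI/$s$+G queue, in which the service times are i.i.d.\ and independent of the rest of the input. The interarrival and patience times are only assumed integrable, stationary and ergodic, and may depend on each other in any way. Nothing is assumed about the load, and the servers may never be idle. Our results are the following.
\begin{itemize}
\item[(i)] The loss probability always exists. It depends neither on the deterministic initial workload nor on the stationary solution, even when there are several solutions. It is the common limit of finite horizon lower and upper bounds (Theorem \ref{thm:loss}).
\item[(ii)] If the service law has a positive density on an interval longer than its essential infimum, there is exactly one stationary solution in law, and convergence holds in total variation (Theorem \ref{thm:suff}). The required length cannot be reduced: for every $s$, the uniform law on $[a,b]$ gives uniqueness for all arrival and patience times if and only if $b>2a$.
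\item[(iii)] For one server and a lower semicontinuous service density, uniqueness holds for all arrival and patience times if and only if there is no $\tau>0$ such that $\lceil\sigma/\tau\rceil$ is a.s.\ even (Theorem \ref{thm:single}). The same criterion is exact for the loss system, with any number of servers and any service law. In that case the solution is a function of the input, and coupling occurs (Theorem \ref{thm:erlang}).
\end{itemize}
We do not know whether the criterion in (iii) remains exact for several servers and positive patience times.

Our starting point is that the system becomes monotonic when service times are attached to the successive services instead of the customers. This device is borrowed from the comparison results of Sonderman \cite{Son} and of Bhattacharya and Ephremides \cite{BE}. It gives (i), and allows us to reduce uniqueness to a deterministic question: can two copies of the queue be led to the same state by choosing their service times? For (ii) we give an explicit strategy. For (iii) we show that two copies which cannot be joined must alternate at a fixed rhythm, which yields $\tau$.

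The plan is as follows. Sections \ref{sec:prelim} and \ref{sec:model} contain the assumptions and the monotonic representation. The loss probability is constructed in section \ref{sec:loss}. Section \ref{sec:uniq} deals with uniqueness: the reduction is made in \ref{ss:red}, and is followed by the sufficient condition in \ref{ss:suff}, the single server queue in \ref{ss:single} and the loss system in \ref{ss:erlang}. Section \ref{sec:dep} shows what fails for dependent service times.

\section{Preliminaries}\label{sec:prelim}

Let $\Omega=(\R_+^3)^{\Z}$, with coordinates $(\xi_n,D_n,\sigma_n)_{n\in\Z}$ and shift $\theta$. The index $0$ is often dropped. Except in section \ref{sec:dep}, we make the following assumptions on the probability $\pp$.
\begin{itemize}
\item The \emph{environment} $(\xi_n,D_n)_{n\in\Z}$ is stationary and ergodic, $\xi$ and $D$ are integrable, and $\ee[\xi]>0$.
\item The $\sigma_n$ are i.i.d., positive, integrable and independent of the environment. Their law is denoted by $B$.
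\end{itemize}
Then $\theta$ is ergodic. Let $\G$ be the $\sigma$-field of the environment, and $\F_n=\G\vee\sigma(\sigma_j,\,j<n)$. Set $T_0=0$ and $T_{n+1}=T_n+\xi_n$. As in \cite{Moy08}, we use the variable
\begin{equation}\label{eq:Y}
Y=\Big[\sup_{j\ge1}\big(T_{-j}+D_{-j}+\sigma_{-j}\big)\Big]^+ ,
\end{equation}
which is $\F_0$-measurable, and a.s.\ finite by the ergodic theorem.

We call the law $B$ \emph{even} if, for some $\tau>0$,
\begin{equation}\label{eq:even}
B\Big(\bigcup_{k\ge1}\big((2k-1)\tau,\,2k\tau\big]\Big)=1,
\end{equation}
that is, if $\lceil\sigma/\tau\rceil$ is a.s.\ an even integer. Define
\[
\cS=\big\{b>0:\ B((b-\varepsilon,b])>0\text{ for all }\varepsilon>0\big\}.
\]
The points of the support of $B$ outside $\cS$ are countably many and are not atoms, so $B(\cS)=1$.

Vectors are compared coordinatewise, $\one=(1,\dots,1)$, and $\sort$ denotes the nondecreasing rearrangement. The map $\sort$ is monotonic and $1$-Lipschitz for the sup norm. The total variation distance $\|\mu-\mu'\|$ between probabilities is normalized to lie in $[0,1]$.

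\section{The model}\label{sec:model}

Customer $C_n$ arrives at time $T_n$ and requests a service of duration $\sigma_n$. He is lost unless this service can begin by his \emph{deadline} $T_n+D_n$. Simultaneous arrivals are allowed. There are $s$ non-idling servers, and the discipline is FIFO. Let $\W$ be the set of nondecreasing vectors of $\R_+^s$, and write $|w|=w(s)$. The workload vector $W_n$ seen by $C_n$ satisfies (see \cite{Moy17})
\begin{equation}\label{eq:rec}
W_{n+1}=\phi_n(W_n),\qquad
\phi_n(w)=\Big[\sort\big(w+\sigma_n1_{\{w(1)\le D_n\}}\mathbf e_1\big)-\xi_n\one\Big]^+ .
\end{equation}
Put $\phi_{m,n}=\phi_{n-1}\circ\dots\circ\phi_m$. Since $C_j$ has left by time $T_j+D_j+\sigma_j$,
\begin{equation}\label{eq:bound}
|\phi_{m,n}(w)|\le (Y\circ\theta^n)\vee\big(|w|+T_m-T_n\big),\qquad m\le n .
\end{equation}

\subsection{Weak solutions}

Following \cite{AK,Moy08}, a \emph{weak solution} is a probability on $\Omega\times\W$ with first marginal $\pp$ that is invariant under $\tilde\theta(\omega,w)=(\theta\omega,\phi_0(w))$. The second coordinate is then denoted by $W_0$. By (\ref{eq:bound}), the probability that $|W_n|>Y\circ\theta^n$ tends to $0$. As it does not depend on $n$, every weak solution satisfies $|W_0|\le Y$ a.s.

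An initial workload $W_0$, defined on an extension of $\Omega$, is \emph{non-anticipating} if $(\sigma_n)_{n\ge0}$ is independent of $\F_0\vee\sigma(W_0)$. This is not part of the definition of a weak solution, but it follows from it. The proof is in the spirit of the entropy arguments of Ledrappier \cite{Led} and Crauel \cite{Cra}. We refer to \cite{Gra} for the standard properties of mutual information.

\begin{lemma}\label{lem:causal}
Under any weak solution, $W_0$ is non-anticipating.
\end{lemma}

\begin{proof}
Let $\Sigma_m=(\sigma_0,\dots,\sigma_{m-1})$, and let $I_m=I(W_0;\Sigma_m\mid\F_0)$ be the mean conditional mutual information. Given $\F_m$, the vector $W_m$ is a function of $W_0$. The chain rule and stationarity therefore give
\[
I_{m+k}=I_m+I(W_0;\Sigma_k\circ\theta^m\mid\F_m)\ge I_m+I(W_m;\Sigma_k\circ\theta^m\mid\F_m)=I_m+I_k .
\]
We show that $I_m\le s\log2$ for all $m$. By superadditivity all the $I_m$ then vanish, which proves the lemma.

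Fix $m$ and $j$. Let $Z_n$ be the dyadic cube of side $2^{-j}$ containing $W_n$, and let $\Gamma\in\{0,1\}^m$ record which of $C_0,\dots,C_{m-1}$ are served. For a given input and a given value of $\Gamma$, $W_m$ is a $1$-Lipschitz function of $W_0$. Hence $Z_m$ takes at most $2^s$ values given $\F_m$, $Z_0$ and $\Gamma$.

Compute the following quantities under the conditional law given $\F_0$, so that they are $\F_0$-measurable variables:
\[
h=H(Z_0),\qquad i=I(Z_0;\Sigma_m),\qquad g=H(\Gamma\mid Z_0,\Sigma_m).
\]
We have $h<\infty$ because $|W_0|\le Y$, and $g\le m\log 2$. With $u=g+s\log2-i$,
\[
\ee[h\circ\theta^m\mid\F_0]=H(Z_m\mid\Sigma_m)\le H(Z_0\mid\Sigma_m)+g+s\log2=h+u .
\]
Stationarity and Jensen's inequality yield $\ee[(h+u)\wedge K-h\wedge K]\ge0$ for every $K$. The integrand is bounded above by a constant and tends to $u$ as $K\to\infty$. Fatou's lemma gives $\ee[i]\le\ee[g]+s\log2$. Now let $j\to\infty$. Then $\ee[i]\to I_m$, while $\ee[g]\to0$ because $\Gamma$ is a finite-valued function of $W_0$, $\Sigma_m$ and the environment.
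\end{proof}

\subsection{A monotonic representation}

Fix an environment such that $T_n\to\infty$. A \emph{position} is a pair $z=(n,x)$, where $n\in\Z$ and $x\in\R^s$ is nondecreasing. Here $C_n$ is the first customer not yet examined, and $x$ lists the dates at which the servers become free. Positions are ordered coordinatewise. The next customer to be served, and the date at which his service begins, are
\[
m(z)=\min\{j\ge n:\ T_j+D_j\ge x(1)\},\qquad t(z)=x(1)\vee T_{m(z)} .
\]
If this service lasts $b>0$, the new position is
\[
F_b(z)=\Big(m(z)+1,\ \sort\big(t(z)+b,x(2),\dots,x(s)\big)\Big).
\]
A sequence $(b_k)_{k\ge0}$ of durations is called a \emph{word}. The \emph{run} from $z$ with this word is defined by $z_0=z$ and $z_{k+1}=F_{b_k}(z_k)$. We write
\[
z_k=(n_k,x_k),\qquad m_k=m(z_k),\qquad t_k=t(z_k),\qquad \rho_k=t_k+b_k ,
\]
and use primes for a second run. The run serves the customers $m_k$, with completion times $\rho_k$. For $n_k\le j\le m_k$, the workload seen by $C_j$ is $[x_k-T_j\one]^+$.

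\begin{lemma}\label{lem:run}
\begin{itemize}
\item[(i)] If $z\le z'$, then $m(z)\le m(z')$ and $t(z)\le t(z')$. If also $t(z)+b\le t(z')+b'$, in particular if $b\le b'$, then $F_b(z)\le F_{b'}(z')$.
\item[(ii)] Along a run, $z_k$ is nondecreasing and all its coordinates tend to infinity. For $l>k$, $x_l$ consists of the $s$ largest terms among $x_k(1),\dots,x_k(s)$, $\rho_k,\dots,\rho_{l-1}$.
\item[(iii)] Let $z=(n,x)$. If $\delta>0$ is small enough and $x-\delta\one\le y\le x$, then $m(n,y)=m(z)$ and $t(z)-\delta\le t(n,y)\le t(z)$.
\item[(iv)] Given $\G$, the sequence $(\phi_{n,j}(w))_{j\ge n}$ has the law of the sequence of workloads in the run from $(n,T_n\one+w)$ with an i.i.d.\ word of law $B$.
\end{itemize}
\end{lemma}

\begin{proof}
Assertions (i) and (ii) follow from the definitions, since each step replaces the smallest coordinate by a larger number, and $\rho_k\ge T_{m_k}\to\infty$. For (iii), the finitely many customers $j\in[n,m(z))$ have deadlines strictly smaller than $x(1)$. For (iv), the recursion (\ref{eq:rec}) is the run with the word $b_k=\sigma_{m_k}$. Since $\{m_k=j\}\in\F_j$ and $(m_k)$ is strictly increasing, this word is i.i.d.\ of law $B$ given $\G$.
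\end{proof}

\section{The loss probability}\label{sec:loss}

Let $L_n(w)$ be the number of lost customers among $C_0,\dots,C_{n-1}$ when $W_0=w$. Let $\nu(c)$ be the number of $j\ge0$ such that $T_j<c$, and set $M=\nu(Y)$.

\begin{theorem}\label{thm:loss}
There is a constant $\pi\in[0,1)$ with the following properties.
\begin{itemize}
\item[(i)] For every non-anticipating initial workload $W_0$, in particular for every deterministic one, $L_n(W_0)/n\to\pi$ a.s.
\item[(ii)] For every $n\ge1$,
\begin{equation}\label{eq:bounds}
\frac{\ee[L_n(0)]}{n}\ \le\ \pi\ \le\ \frac{\ee[L_n(0)]+\ee[M\wedge n]}{n},
\end{equation}
and both bounds tend to $\pi$.
\item[(iii)] Under every weak solution, the event $\{W_0(1)>D\}$ has probability $\pi$.
\end{itemize}
Moreover, a weak solution exists whenever $B$ has no atom.
\end{theorem}

\begin{proof}
\emph{Influence of the initial workload.} Let $\lambda_n(w)=\ee[L_n(w)\mid\G]$. We claim that
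\begin{equation}\label{eq:infl}
\lambda_n(0)\le\lambda_n(w)\le\lambda_n(0)+\nu(|w|)\wedge n .
\end{equation}
Fix the environment. Let $a(z)$ be the mean number of customers of index less than $n$ that are served by the run from $z$ with an i.i.d.\ word. By Lemma \ref{lem:run}, $a$ is nonincreasing and $\lambda_n(w)=n-a(0,w)$. With $\nu=\nu(|w|)$ we have
\[
(0,0)\le(0,w)\le(\nu,T_\nu\one).
\]
The queue started empty serves at most $\nu$ customers before $C_\nu$, and then continues from a position larger than or equal to $(\nu,T_\nu\one)$. Hence $a(0,0)\le\nu+a(\nu,T_\nu\one)$. Together these give $a(0,0)-\nu\le a(0,w)\le a(0,0)$, and (\ref{eq:infl}) follows.

\emph{Convergence.} Fix $n$ and a non-anticipating $W_0$. Let $\Lambda_j$ be the number of losses among $C_j,\dots,C_{j+n-1}$, and let $\bar\Lambda_j$ be its conditional expectation given $\F_j\vee\sigma(W_0)$. Along each residue class of $j$ modulo $n$, the $\Lambda_j-\bar\Lambda_j$ are bounded martingale differences, so their averages tend a.s.\ to $0$. By (\ref{eq:bound}) and (\ref{eq:infl}), for all large $j$,
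\[
\lambda_n(0)\circ\theta^j\le\bar\Lambda_j\le\big(\lambda_n(0)+M\wedge n\big)\circ\theta^j .
\]
Also $\sum_{0\le j<N}\Lambda_j=nL_N(W_0)+O(n^2)$. By the ergodic theorem, all limit points of $L_N(W_0)/N$ lie a.s.\ between the two bounds in (\ref{eq:bounds}). These bounds do not depend on $W_0$, and their difference tends to $0$ since $M<\infty$. This proves (i) and (ii). Assertion (iii) follows from (i), Lemma \ref{lem:causal} and bounded convergence.

For large $j$, at least one of $C_j,\dots,C_{j+M\circ\theta^j}$ is served, since otherwise the last of them would find the system empty. Hence $\pi<1$.

\emph{Existence.} We use the tightness argument of \cite{AK,Moy08}. Let $Q_N$ be the average over $1\le n\le N$ of the laws of $(\omega,\phi_{-n,0}(0))$. By (\ref{eq:bound}), $(Q_N)$ has a weak limit point $Q$. Consider the open set $V_\varepsilon=\{D<w(1)<D+\varepsilon\}$. A positive coordinate of $\phi_{-n,0}(0)$ is the completion time of some $C_{-j}$, which is the sum of $\sigma_{-j}$ and an $\F_{-j}$-measurable starting time. So for all $N$ and $J$,
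\[
Q_N(V_\varepsilon)\le\pp\Big[\sup_{j>J}(T_{-j}+D_{-j}+\sigma_{-j})>0\Big]+J\sup_uB((u,u+\varepsilon)).
\]
If $B$ has no atom, then $\beta_\varepsilon=\sup_NQ_N(V_\varepsilon)$ tends to $0$ with $\varepsilon$, and $Q(V_\varepsilon)\le\beta_\varepsilon$. Outside $V_\varepsilon$, the map $\tilde\theta$ agrees with a continuous map, obtained by interpolating the indicator in (\ref{eq:rec}) linearly. Since $\|Q_N\circ\tilde\theta^{-1}-Q_N\|\le1/N$, we get $|Q(f\circ\tilde\theta)-Q(f)|\le4\beta_\varepsilon\sup|f|$ for every bounded continuous $f$. Thus $Q$ is a weak solution.
\end{proof}

The bounds on the loss probability in \cite{Moy08,Moy17} leave a gap in general. Those of (\ref{eq:bounds}) determine $\pi$, with an error $O(1/n)$ if $M$ is integrable, however slowly the queue forgets its initial state. They also give a continuity result, for which no renovation condition is needed (compare \cite{Bor}).

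\begin{corollary}
Suppose that a sequence of inputs as in section \ref{sec:prelim} converges in law to such an input, whose service law has no atom. If $\sigma+D$ is uniformly integrable along the sequence, then the loss probabilities converge to that of the limit.
\end{corollary}

\begin{proof}
The variable $L_n(0)$ is locally constant, except where a completion time equals the deadline of a later customer. This has probability $0$ for the limiting input, so $\ee[L_n(0)]$ converges for each $n$. By (\ref{eq:bounds}) it remains to check that $M$ is tight along the sequence.

Let $a>0$ be smaller than the limiting mean interarrival time, and let $\varepsilon>0$. Choose $n$ such that $\pp[T_n\le an]<\varepsilon$ for the limit, hence for all but finitely many inputs. Apply the maximal ergodic inequality to $\theta^{\pm n}$. Outside an event of probability $4\varepsilon$, for every $k$, at least half of the first $k$ blocks of $n$ interarrivals on either side of $0$ are longer than $an$. Then $|T_j|\ge a(|j|-n)/2$ for all $j\in\Z$. Moreover
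\[
\pp\big[\sigma_{-j}+D_{-j}>K+aj/2\text{ for some }j\ge1\big]\le\tfrac2a\,\ee[(\sigma+D-K)^+],
\]
which is at most $\varepsilon$ for a suitable $K$, uniformly along the sequence. Outside these two events, $Y\le K+an/2$ and $M\le2n+2K/a+1$.
\end{proof}

\section{Uniqueness of the stationary workload}\label{sec:uniq}

We first describe an obstruction to uniqueness.

\begin{proposition}\label{prop:even}
If $B$ is even, then for every $s$ there is a periodic environment with $D\equiv0$ in which there are at least two weak solutions.
\end{proposition}

\begin{proof}
Take $\tau$ as in (\ref{eq:even}). Let $s$ customers arrive at each even multiple of $\tau$, and $s+1$ at each odd multiple. Choosing $C_0$ uniformly within a period gives a stationary ergodic environment. A server who starts at an even multiple of $\tau$ is next found free at an even multiple, and restarts there. Let the $s$ servers start their services according to independent stationary renewal processes on $2\tau\Z$, with increments $\tau\lceil\sigma/\tau\rceil$, and give independent service times to the lost customers. This is a weak solution in which all the batches of size $s+1$ are lost. The same construction on $\tau+2\tau\Z$ gives one in which all the batches of size $s$ are lost.
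\end{proof}

\subsection{Reduction to a deterministic problem}\label{ss:red}

Let $P_{m,n}(w)$ be the law of $\phi_{m,n}(w)$ given $\G$. We say that the queue is \emph{ergodic} if it has exactly one weak solution and if, with $\mu$ the law of $W_0$ given $\G$ under this solution, a.s.\ for all $w\in\W$,
\begin{equation}\label{eq:tv}
\|P_{0,n}(w)-\mu\circ\theta^n\|\longrightarrow0 .
\end{equation}
The unconditional law of $W_n$ then also converges in total variation.

The \emph{descendants} of a position are the positions reached from it by finite words with letters in $\cS$. Two positions are \emph{joinable} if they have a common descendant. The two words used may be different, and of different lengths.

\begin{proposition}\label{prop:red}
Suppose that the absolutely continuous part of $B$ has a positive density on an open interval $I$, and that in almost every environment any two positions are joinable. Then the queue is ergodic.
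\end{proposition}

\begin{proof}
In the first two steps the environment is fixed. For large $n$, let $d_n(z,z')$ be the total variation distance between the laws of the workload seen by $C_n$ in the runs from $z$ and $z'$ with i.i.d.\ words. It is nonincreasing in $n$. Note that for a given starting position, the map $(b_0,\dots,b_{k-1})\mapsto(\rho_0,\dots,\rho_{k-1})$ is injective and preserves Lebesgue measure, since $\rho_i-b_i$ depends only on $b_0,\dots,b_{i-1}$.

\emph{Step 1: $\lim_nd_n(z,z')<1$ for all $z,z'$.} Let $(n^*,x^*)$ be a common descendant of $z$ and $z'$. By Lemma \ref{lem:run}(iii) and the definition of $\cS$, for every $\delta>0$ each of the two random runs reaches
\[
N_\delta=\{(n^*,y):\ x^*-\delta\one\le y\le x^*\}
\]
with positive probability. Pick $e\in I$ and follow the run from $(n^*,x^*)$ with the constant word $e$, up to a step $k$ such that $x_k(1)>x^*(s)+1$. Let $\delta<1$ be small. By induction and Lemma \ref{lem:run}(iii), from any position in $N_\delta$, every point of the box $\prod_{i<k}[\rho_i-\delta,\rho_i]$ is the vector of completion times of a word in $[e-\delta,e+\delta]^k\subset I^k$, which serves the same customers $m_0,\dots,m_{k-1}$. The absolutely continuous part of the law of this vector thus has a positive density on the box.

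On the box, the final position consists of $n_k$ and the $s$ largest completion times, whatever the starting point in $N_\delta$. So one and the same nonzero measure is absolutely continuous with respect to both laws of the workload seen by $C_{n_k}$. These laws are therefore not mutually singular.

\emph{Step 2: for each $K$ there is $n$ such that}
\begin{equation}\label{eq:doeblin}
\sup_{|w|,|w'|\le K}\|P_{0,n}(w)-P_{0,n}(w')\|<1 .
\end{equation}
Choose a function $0\le f\le1$, supported by a compact interval $[a,a']\subset(0,\infty)$, such that $f(b)\,db\le B(db)$ and $\beta=\int f>0$. Let $k=s(\lfloor K/a\rfloor+1)$. Starting from $(0,w)$ with $|w|\le K$, after $k$ letters in $[a,a']$ all the dates in $x_k$ exceed $K$, so they are completion times. By monotonicity, the completion times and the position reached stay in bounded sets that do not depend on $w$. Let $\mathcal K$ be the bounded set of positions.

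Under $f^{\otimes k}$ the vector of completion times has a density at most $1$, and $x_k$ is a selection of $s$ of its coordinates. Hence the law of the $k$-th position dominates a measure of mass $\beta^k$ on $\mathcal K$, whose density with respect to counting measure times Lebesgue measure is at most a constant $C$ independent of $w$. By Step 1 there are $n$ and $\kappa>0$ such that $\{d_n>1-\kappa\}\cap\mathcal K^2$ has measure at most $\beta^{2k}/(2C^2)$. By convexity of the distance, the supremum in (\ref{eq:doeblin}) is at most $1-\kappa\beta^{2k}/2$.

\emph{Step 3: convergence.} We conclude by an argument of Doeblin's type. Fix $\varepsilon>0$. By Step 2 there are deterministic $K$, $l$ and $\kappa>0$ for which the event
\[
\mathfrak A=\Big\{\pp[Y>K\mid\G]\le\varepsilon,\ \sup_{|w|,|w'|\le K}\|P_{0,l}(w)-P_{0,l}(w')\|\le1-\kappa\Big\}
\]
has positive probability. The distance $\Delta_j=\|P_{m,j}(w)-P_{m',j}(w')\|$ is nonincreasing in $j\ge m\vee m'$. Suppose that $\theta^j\omega\in\mathfrak A$ and $T_j\ge(T_m+|w|)\vee(T_{m'}+|w'|)$. By (\ref{eq:bound}), both laws give mass at most $\varepsilon$ to $\{|\cdot|>K\}$. The positive and negative parts of their difference thus each have mass at least $\Delta_j-\varepsilon$ on $\{|\cdot|\le K\}$, so that
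\[
(\Delta_{j+l}-\varepsilon)^+\le(1-\kappa)(\Delta_j-\varepsilon)^+ .
\]
Almost surely, $\theta^j\omega\in\mathfrak A$ for infinitely many positive and infinitely many negative $j$. As $\varepsilon$ is arbitrary, $(P_{-n,0}(0))_n$ is a.s.\ a Cauchy sequence in total variation, and $\sup_{m\le0}\|P_{0,n}(w)-P_{m,n}(0)\|\to0$ for all $w$. The limit $\mu$ of the Cauchy sequence therefore satisfies $\mu P_{0,1}=\mu\circ\theta$ and (\ref{eq:tv}).

\emph{Step 4: existence and uniqueness.} Given $\G$, let $W_m$ have law $\mu\circ\theta^m$ and be independent of $(\sigma_j)_{j\ge m}$. These prescriptions are consistent as $m\to-\infty$, and Kolmogorov's theorem gives a weak solution.

Conversely, consider any weak solution, and let $\mu'$ be the law of $W_0$ given $\G$. By Lemma \ref{lem:causal}, $\mu'\circ\theta^n=\mu'P_{0,n}$. So (\ref{eq:tv}) gives $\|\mu'-\mu\|\circ\theta^n\to0$, and $\mu'=\mu$ by stationarity. By Lemma \ref{lem:causal} again, this determines the joint law of the environment, $(\sigma_j)_{j\ge0}$ and $W_n$. By invariance, it determines that of the environment, $(\sigma_j)_{j\ge-n}$ and $W_0$ for every $n$, hence the weak solution.
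\end{proof}

The next lemma collects the tools that we use to join positions.

\begin{lemma}\label{lem:tools}
Let $(z'_k)$ be a run with word $(b'_k)$, and let $\eta>0$.
\begin{itemize}
\item[(i)] Let $(x_k)$ be sorted vectors and $(\rho_k)$ real numbers, such that $x_{k+1}$ dominates the vector of the $s$ largest terms among $x_k(1),\dots,x_k(s),\rho_k$. Put $G_k=\max_i(x'_k(i)-x_k(i))^+$. If $\rho'_k-\rho_k\le(G_k-\eta)^+$ for all $k$, then $G_k=0$ for all large $k$.
\item[(ii)] A customer $j\in[n'_0,m'_k]$ whose deadline is at least $x'_k(1)$ is served by the run. If $(j_k)$ is strictly increasing and $j_k$ is such a customer for all large $k$, then for some $q\ge0$ we have $j_{k+q}=m'_k$ for all large $k$.
\item[(iii)] Let $(z_k)$ be a run such that $z_0\le z'_0$, and $b_k\le b'_k$ and $m_k=m'_k$ for all $k$. If $[b'_k,b'_k+\eta]\subset\cS$ for all $k$, then $z_0$ and $z'_0$ are joinable.
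\end{itemize}
\end{lemma}

\begin{proof}
(i) Comparing the two lists term by term shows that $G_{k+1}\le G_k$. Fix $k$. For large $l$, the vector $x'_l$ is made of completion times $\rho'_j$ with $k\le j<l$, each of which is at most $\rho_j+(G_k-\eta)^+$. Hence $G_l\le(G_k-\eta)^+$, and we iterate.

(ii) The customer is examined at some step $i\le k$, and $x'_i(1)\le x'_k(1)$, so he is served. For large $k$ we may thus write $j_k=m'_{k-q_k}$ with $q_k\ge0$. Since $(j_k)$ is strictly increasing, $(q_k)$ is nonincreasing, hence eventually constant.

(iii) Define a third run from $\hat z_0=z_0$ by
\[
\hat b_k=b'_k+\eta\wedge(t'_k-\hat t_k).
\]
By induction, $\hat b_k\in[b'_k,b'_k+\eta]$, $\hat\rho_k\le\rho'_k$ and $z_k\le\hat z_k\le z'_k$. In particular $\hat m_k=m'_k$, so $t'_k-\hat t_k\le x'_k(1)-\hat x_k(1)$. Since $\rho'_k-\hat\rho_k=(t'_k-\hat t_k-\eta)^+$, part (i) applies to $(\hat x_k)$, and $\hat z_k=z'_k$ for large $k$.
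\end{proof}

\subsection{Sufficient condition}\label{ss:suff}

\begin{theorem}\label{thm:suff}
Suppose that the absolutely continuous part of $B$ has a positive density on an open interval whose length exceeds $\essinf\sigma$. Then the queue is ergodic, for every $s$ and every law of the environment.
\end{theorem}

\begin{proof}
There are $p\in\cS$ and an interval $[c,c+\ell]\subset\cS$ with $\ell>p$. By Proposition \ref{prop:red}, it suffices to join two given positions $z$ and $z'$. Let $(z'_k)$ be the run from $z'$ with the constant word $c$. Dropping its first steps, we may assume that $z\le z'_0$. Put
\[
\bar z_k=\big(m'_k,\ x'_k\vee t'_k\one\big)\ge z'_k ,
\]
so that $m(\bar z_k)=m'_k$ and $t(\bar z_k)=t'_k$.

\emph{The strategy.} We build descendants $z_k=(n_k,x_k)$ of $z$ such that $z_k\le\bar z_k$, starting with $z_0=z$. Round $k$ begins with $y=z_k$ and has two parts.
\begin{itemize}
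\item[(a)] As long as $m(y)<m'_k$ and $t(y)+p\le t'_k$, replace $y$ by $F_p(y)$. We call this an \emph{insertion}.
\item[(b)] Then set $j_k=m(y)$ and $d_k=t'_k-t(y)$, and let $z_{k+1}=F_{c+d_k\wedge p}(y)$.
\end{itemize}
An insertion preserves the inequality $y\le\bar z_k$. Indeed the new index is at most $m'_k$, and the new date is at most $t'_k$, which is the smallest date in $\bar z_k$. Each insertion increases the index, so part (a) ends. In part (b) we thus have $j_k\le m'_k$ and $d_k\ge0$, and the completion time $\rho_k$ of customer $j_k$ satisfies
\[
\rho'_k-\rho_k=(d_k-p)^+\ge0 .
\]
Hence $z_{k+1}\le F_c(\bar z_k)\le\bar z_{k+1}$, as required.

\emph{The dates become equal.} Let $G_k$ be as in Lemma \ref{lem:tools}(i). If $j_k<m'_k$, then $d_k<p$ since part (a) has ended. If $j_k=m'_k$, both runs serve the same customer and $y\ge z_k$, so $d_k\le G_k$. In both cases $\rho'_k-\rho_k\le(G_k-p)^+$. Insertions only increase the dates, so Lemma \ref{lem:tools}(i) applies. For all large $k$ we get $x_k\ge x'_k$ and $\rho_k=\rho'_k$.

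\emph{The served customers become equal.} For large $k$, every customer served in round $k$ has an index in $[n'_0,m'_k]$ and a deadline at least $x_k(1)\ge x'_k(1)$. By Lemma \ref{lem:tools}(ii), he is also served by $(z'_k)$, and $j_{k+q}=m'_k$ for some $q\ge0$ and all large $k$. There is then no room for an insertion between $j_{k-1}$ and $j_k$. So from some round on, $(z_k)$ is a run with letters in $[c,c+p]$.

For large $k$, the positions $z'_k$ and $z_{k+q}$ have the same index $m'_{k-1}+1$, and $x'_k\le x'_{k+q}\le x_{k+q}$. The two runs issued from them serve the same customers. The lower one uses the letter $c$ and the upper one uses letters in $[c,c+p]$. Lemma \ref{lem:tools}(iii), with $\eta=\ell-p$, shows that $z'_k$ and $z_{k+q}$ are joinable. Hence so are $z'$ and $z$.
\end{proof}

The theorem covers every law with a positive density on a half-line, such as the Pareto and shifted exponential laws. If $B$ is carried by $[a,b]$ and has a positive density there, the theorem applies when $b>2a$. When $b\le2a$ the law is even, with $\tau=a$, and Proposition \ref{prop:even} applies.

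\subsection{The single server queue}\label{ss:single}

\begin{theorem}\label{thm:single}
Let $s=1$, and suppose that $B$ has a lower semicontinuous density. Then the queue is ergodic for every law of the environment if and only if $B$ is not even.
\end{theorem}

\begin{proof}
Necessity is Proposition \ref{prop:even}. For sufficiency, let $O\subset\cS$ be the open set where the density is positive.

Apply Theorem \ref{thm:loss} with constant service times equal to a rational $b>0$. Let $\pi_b<1$ be the loss probability, and put $R(b)=\ee[\xi]/(1-\pi_b)$. In almost every environment, for all such $b$, the run from $(0,0)$ with the constant word $b$ satisfies
\begin{equation}\label{eq:speed}
\frac{m_k}{k}\to\frac{1}{1-\pi_b},\qquad\frac{T_{m_k}}k\to R(b),\qquad\frac{t_k}k\to R(b),
\end{equation}
the last limit because $D_n/n\to0$. The same holds from any position, since for all $z,z'$ we have $z\le F_b^k(z')$ for large $k$.

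Fix such an environment, and suppose that two positions are not joinable. By Proposition \ref{prop:red} it is enough to deduce that $B$ is even. Colour the descendants of the first position black and those of the second white. Each $F_b$ with $b\in\cS$ preserves colours, and positions of opposite colours are never joinable. Below, $b$ denotes a rational point of $O$.

\emph{Step 1: a total preorder.} Consider two runs $(z_k)$ and $(z'_k)$ with the constant word $b$. If $z_k$ and $z'_k$ are comparable for some $k$, they stay in the same order afterwards. Suppose that they are never comparable, with for instance $n_0<n'_0$ and $x_0>x'_0$. Then $m_0\ge m'_0$ would give $z_1\ge z'_1$. So $m_0<m'_0$, and by induction $m_k<m'_k$ and $x_k>x'_k$ for all $k$. By Lemma \ref{lem:tools}(ii), the two runs eventually serve the same customers, up to a shift. Since $s=1$, positions with the same index are comparable, so Lemma \ref{lem:tools}(iii) shows that $z_0$ and $z'_0$ are joinable.

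Write $z_0\preceq z'_0$ if $m_k\le m'_k$ for all large $k$. By the above, $\preceq$ is a total preorder, and it extends $\le$. Moreover,
\begin{equation}\label{eq:order}
z\preceq z'\text{ of opposite colours}\ \Longrightarrow\ F_b^k(z)\le F_b^k(z')\text{ for all large }k.
\end{equation}
Indeed the two runs are eventually comparable. The reverse inequality would make them serve the same customers from some step on, and $z,z'$ would be joinable by Lemma \ref{lem:tools}(iii).

\emph{Step 2: alternating chains.} A \emph{chain} is a sequence $u_0\le u_1\le\cdots$ of positions of alternating colours. Chains exist, since runs go to infinity. A chain is \emph{$b$-periodic}, with period $r\ge1$, if $u_{j+r}=F_b(u_j)$ for all $j$. Then $r$ is even, and by (\ref{eq:speed}),
\begin{equation}\label{eq:density}
t(u_j)/j\to R(b)/r .
\end{equation}
Let $\varepsilon>0$ be the length of a closed interval contained in $O$. If $m(u_j)=m(u_{j+1})$, then $t(u_{j+1})-t(u_j)>\varepsilon$, for otherwise these positions could be joined in one step. Thus
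\[
kr\le m(u_{kr})-m(u_0)+\big(t(u_{kr})-t(u_0)\big)/\varepsilon .
\]
Letting $k\to\infty$, we see from (\ref{eq:speed}) that the possible periods are bounded. Let $r(b)$ be the largest one, or $0$ if there is none. We claim that for every chain,
\begin{equation}\label{eq:count}
u_j\le F_b^k(u_0)\ \Longrightarrow\ j\le k\,r(b).
\end{equation}

Let $z_i=F_b^i(u_0)$. Merge $u_0,\dots,u_j$ and $z_0,\dots,z_k$ into one list, nondecreasing for $\preceq$, that begins with $z_0$ and ends with $z_k$. The colour changes at least $j$ times along it. Suppose that it changes $r>0$ times between $z_i$ and $z_{i+1}$. Extract terms $z_i=v_0\preceq v_1\preceq\dots\preceq v_r=z_{i+1}$ of alternating colours. After applying a large power of $F_b$, we have $v_0\le\dots\le v_r=F_b(v_0)$ by (\ref{eq:order}). This extends to a $b$-periodic chain, so $r\le r(b)$, and (\ref{eq:count}) follows. In particular $r(b)\ge2$.

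\emph{Step 3: the ratio $R(b)/r(b)$ does not depend on $b$.} Let $b'$ be another rational point of $O$, and let $(u_j)$ be a $b'$-periodic chain of period $r(b')$. Consider the run from $u_0$ with the constant word $b$. We have $u_j\le F_b^k(u_0)$ as soon as $t(u_j)<T_{m_{k-1}}$. By (\ref{eq:speed}) and (\ref{eq:density}), the least such $k$ satisfies $k/j\to R(b')/(r(b')R(b))$. So (\ref{eq:count}) gives $R(b)/r(b)\le R(b')/r(b')$. By symmetry the two ratios are equal. Call their common value $\tau$.

\emph{Step 4: conclusion.} Let $(u_j)$ be a $b$-periodic chain of period $r=r(b)$, so that $u_{j+r}=(m(u_j)+1,\,t(u_j)+b)$. We claim that
\begin{equation}\label{eq:rhythm}
t(u_{j+r-1})\le t(u_j)+b\le t(u_{j+r}).
\end{equation}
The second inequality is clear. Suppose that the first one fails, and let $m=m(u_{j+r-1})$. Since $u_{j+r-1}\le u_{j+r}$, the date in $u_{j+r-1}$ is at most $t(u_j)+b$. Therefore $t(u_{j+r-1})=T_m>t(u_j)+b$, and in particular $m>m(u_j)$. So $C_m$ can be served from the position $u_{j+r}$, and monotonicity gives $m(u_{j+r})=m$ and $t(u_{j+r})=T_m$. Then $u_{j+r-1}$ and $u_{j+r}$ have the same image under $F_b$, although their colours are opposite. This proves (\ref{eq:rhythm}).

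Iterating (\ref{eq:rhythm}) and using (\ref{eq:density}), we obtain
\[
(r(b)-1)\tau\le b\le r(b)\tau,\qquad\text{with $r(b)$ even.}
\]
The closed set $\bigcup_{k\ge1}[(2k-1)\tau,2k\tau]$ thus contains the rational points of $O$, hence $O$ itself. As $B$ has no atom, (\ref{eq:even}) holds.
\end{proof}

\subsection{The loss system G/GI/$s$/$s$}\label{ss:erlang}

In Theorems \ref{thm:suff} and \ref{thm:single} uniqueness is in law: we do not claim that the workload is a function of the input. When $D\equiv0$ it is, and no density is needed.

\begin{theorem}\label{thm:erlang}
Let $D\equiv0$, and let $s$ and $B$ be arbitrary. There is exactly one weak solution for every stationary ergodic arrival sequence if and only if $B$ is not even. In that case the solution is given by an $\F_0$-measurable r.v.\ $W$, and a.s., for every $w\in\W$ and all large $n$,
\begin{equation}\label{eq:coupling}
\phi_{0,n}(w)=W\circ\theta^n\qquad\text{and}\qquad\phi_{-n,0}(w)=W .
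\end{equation}
\end{theorem}

\begin{proof}
In view of Proposition \ref{prop:even}, assume that $B$ is not even.

\emph{One server.} For an infinite set $\mathcal T$ of nonnegative arrival epochs and $b\in\cS$, let $f_b(t)=\min\{u\in\mathcal T:u\ge t+b\}$. We show that a.s., for every such $\mathcal T$, any two points of $\mathcal T$ have a common descendant under the maps $f_b$.

If not, colour their descendants black and white. Cut the coloured points into maximal blocks of one colour, and let $t_1<t_2<\cdots$ be the last points of the blocks. Let $j+r_j$ be the index of the block containing $f_b(t_j)$. The map $f_b$ is nondecreasing, preserves colours and satisfies $f_b(t)>t$. So $r_j$ is even, positive and nondecreasing in $j$, and
\[
t_{j+r_j-1}<t_j+b\le t_{j+r_j}.
\]
In particular $t_{j+1}-t_j<b$. Since $\liminf t_j/j\ge\ee[\xi]>0$, the first inequality also shows that $r_j$ is bounded, hence eventually equal to some $r(b)$. Let $\tau>0$ be a limit point of $t_N/N$. It does not depend on $b$. Summing over $j\le N$ gives
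\[
(r(b)-1)\tau\le b\le r(b)\tau\qquad\text{for all }b\in\cS .
\]

The first inequality is strict when $b$ is one of the countably many atoms of $B$. To see this, let $\gamma=b-\max\{T_n:T_n<b\}>0$, and write $t_j=T_{i_j}$. Then $t_j+b-t_{j+r_j-1}\ge\gamma\circ\theta^{i_j}$. The indices $i_1,\dots,i_N$ are distinct and $O(N)$. By the ergodic theorem, if $\varepsilon$ is small, at least half of them satisfy $\gamma\circ\theta^{i_j}\ge\varepsilon$ for large $N$. This gives $b-(r(b)-1)\tau\ge\varepsilon/2$. Hence (\ref{eq:even}) holds, a contradiction.

By induction, any finite subset of $\mathcal T$ has a common descendant.

\emph{Several servers.} We use the classical ordered hunting: label the servers, and let each customer take the free server with the smallest label. This does not affect the sorted workload. Fix the arrival sequence and a number $K$. We choose service times in $\cS$ that merge all the initial workloads with $|w|\le K$.

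For these workloads, the first service of server $1$ begins at one of finitely many epochs. Let $t^*$ be a common descendant of them, with $\mathcal T$ the set of all nonnegative arrival epochs. For each epoch $t<t^*$ from which $t^*$ can be reached, give the customers arriving at $t$ a service time $b$ such that $f_b(t)$ equals $t^*$ or can still reach it. Choose the other service times before $t^*$ arbitrarily in $\cS$. Then server $1$ starts a service at $t^*$, whatever $w$. Give a fixed duration in $\cS$ to all the customers that he serves from then on.

The remaining customers arriving from $t^*$ on are the same for all $w$, and their service times are still free. They are offered to server $2$, whose first start among them again takes finitely many values. We repeat the construction with their arrival epochs as $\mathcal T$, and so on up to server $s$. If at some stage only finitely many customers remain, the other servers end up empty. After finitely many arrivals, each server thus has the same customers for all $|w|\le K$.

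The assignment of customers to servers depends on $\sigma_j$ only through the first arrival epoch at or after $T_j+\sigma_j$. It is therefore unchanged if the finitely many service times involved are slightly decreased. By the definition of $\cS$, the event that $\phi_{0,n}$ is constant on $\{|w|\le K\}$ for some $n$ has a.s.\ a positive probability given $\G$.

\emph{Renovation.} Given $\G$, the latter event is independent of $Y$. So for some $K$ and $l$, the event
\[
\mathfrak A=\{Y\le K\}\cap\big\{\phi_{0,l}\text{ is constant on }\{|w|\le K\}\big\}
\]
has positive probability. If $\theta^j\omega\in\mathfrak A$, then by (\ref{eq:bound}), $\phi_{m,j+l}(w)$ takes the same value for all $m\le j$ and $w$ such that $T_m+|w|\le T_j$. This happens for infinitely many positive and negative $j$. Hence $W=\lim_n\phi_{-n,0}(0)$ exists, satisfies $W\circ\theta=\phi_0(W)$, and (\ref{eq:coupling}) holds. Under any weak solution, the probability that $W_n\ne W\circ\theta^n$ is independent of $n$ and tends to $0$, so $W_0=W$ a.s.
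\end{proof}

\section{Dependent service times}\label{sec:dep}

Both the uniqueness of the loss probability and the existence of a weak solution can fail when the input is merely stationary and ergodic. In the two examples below, $s=1$ and the parity of the first customer is chosen uniformly.

\emph{Two loss probabilities.} Let $\xi\equiv1$ and $D\equiv0$, and let the service times be alternately $2$ and $4$. A server who begins with a customer of one type only serves customers of that type. The loss rate is $1/2$ in one case and $3/4$ in the other.

\emph{No weak solution.} Let $(U_k)$ be i.i.d.\ uniform on $(0,1)$, and set
\[
(\xi,D,\sigma)_{2k}=(U_k/2,\ 1,\ 1),\qquad(\xi,D,\sigma)_{2k+1}=(U_k/2,\ 1+U_k/2,\ U_k).
\]
Put $v_k=W_{2k}-1_{\{W_{2k}>1\}}\ge0$. Then $W_{2k+1}=1+v_k-U_k/2$ and $W_{2k+2}=1+v_k-U_k1_{\{v_k>U_k\}}$. So $v_{k+1}=1$ if $v_k=0$, and otherwise
\[
v_{k+1}=v_k-U_k1_{\{v_k>U_k\}}\in(0,v_k].
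\]
Almost surely, $(U_k)$ visits every open subinterval of $(0,1)$ infinitely often. For every initial workload, $v_k$ is then positive for $k\ge1$ and tends to $0$. Under a weak solution, $(v_k)$ would be stationary given the parity, which is impossible.

Thus the existence statement of Theorem 5.2 in the preprint \cite{Moy08} needs an additional hypothesis. The lattice assumption of \cite{Moy09,Moy17} is one such hypothesis, and Theorem \ref{thm:loss} provides another.

\end{document}
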